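# Limits of Emulating Randomized Trials from Observational Data: The Exact Exponent in the Gaussian Hölder Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How large a randomized trial is an observational study worth? We call $n$ observational records worth $m$ randomized ones if they can be processed into a dataset whose law approaches, in total variation, that of a trial of size $m$. Every analysis designed for the trial can then be run on the processed data.

We find the exact growth exponent of the largest such $m$, uniformly over a standard nonparametric model. The model has Gaussian outcomes of known variance, $\alpha$-Hölder response surfaces on $[0,1]^d$, an unknown $\alpha_p$-Hölder propensity score with values in $[\kappa,1-\kappa]$ for a fixed $\kappa\in(0,1/2)$, and an unknown feature density bounded above and below. With $a=2\alpha/d$, $b=2\alpha_p/d$ and $s=\max\{a,b\}$, the exponent is
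$$\rho=\min\{1,\ a+b,\ \max\{2a,b\},\ s+\kappa^2(1-s)\}.$$
Selection bias therefore has no polynomial cost exactly when $\max\{\alpha,\alpha_p\}\ge d/2$. Below this threshold the overlap constant can enter the exponent. For Lipschitz functions in dimension four, $n$ records are worth a trial of size $n^{(1+\kappa^2)/2+o(1)}$. The optimal emulator selects subjects by their outcomes, and the best exponent available without doing so is $\min\{1,s\}$.

## 1. Introduction

Alaa & van der Schaar (2018) asked how much selection bias matters when heterogeneous treatment effects are learned from observational data. For Hölder response surfaces, they found that the minimax rate for the squared error of the conditional average treatment effect (CATE) does not involve the propensity score. They drew a broader lesson from this: in nonparametric inference, selection bias changes the offset of a log-log learning curve and leaves its slope alone.

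One loss function cannot settle the broader question. Trial data are also used to find subgroups, validate models, build prediction intervals and choose policies. For this reason, a large body of practice tries to turn an observational study into something that can be analyzed as a trial (Rubin, 2008; Hernán & Robins, 2016; Bind & Rubin, 2017). If selection bias were only an offset, $n$ observational records could stand in for a constant multiple of $n$ randomized ones, whatever the later analysis.

This paper determines the true exchange rate, up to factors $n^{o(1)}$, in the Gaussian Hölder model.

### 1.1. Background and Summary of Contributions

A record consists of a feature $X\in[0,1]^d$, a treatment $W\in\{0,1\}$ and the outcome $Y=Y^{(W)}$. Treatment is unconfounded, and the propensity score $p(x)=\mathbb P(W=1\mid X=x)$ lies in $[\kappa,1-\kappa]$.

When $p$ is known, the problem is easy. Keep a treated record with probability $\kappa/p(X)$ and a control record with probability $\kappa/(1-p(X))$. About $2\kappa n$ records remain, and they form an exact randomized trial. Our results concern unknown $p$.

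- **The exact exponent (Theorem 1).** Trials of size $n^r$ can be emulated with error tending to zero if $r<\rho$. If $r>\rho$, the worst-case error of every method tends to one. This covers all positive smoothness levels, all dimensions and all $\kappa\in(0,1/2)$.
- **The role of each assumption (Theorem 2).** The exponent is $\min\{1,s\}$ if subjects must be chosen without looking at outcomes, or if outcomes are binary. When the features are known to be uniform, the threshold $d/2$ persists and the exponent can still depend on $\kappa$.
- **An optimal emulator (Theorem 3).** It combines local polynomial fits with a rejection step that favors extreme residuals.

### 1.2. Related Work

Robins & Ritov (1997) showed that, without smoothness, a known propensity score permits inferences that are otherwise impossible. Aronow et al. (2021) use this to explain the special status of trials.

Sharp rates are known for particular targets. For average effects, the root-$n$ threshold is $\alpha+\alpha_p=d/2$ (Robins et al., 2009). For the CATE, see Gao & Han (2020), Kennedy et al. (2024), Liu & Neykov (2026) and Hou & Li (2026). In this literature a fixed overlap constant affects multiplicative factors, for example through an effective sample size $n\kappa$ (Kim, 2026). Overlap affects exponents when the propensity score is allowed to approach zero (Dorn, 2025). We know of no earlier result for treatment effects in which a fixed overlap constant enters a minimax exponent.

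Our criterion is the deficiency of Le Cam (1964). It underlies the equivalence of regression and white noise above smoothness $d/2$ (Brown et al., 2002; Reiß, 2008), as well as sample amplification (Axelrod et al., 2020). Here the design is unknown, and the main interest lies below $d/2$.

Several ingredients have precedents.

- The cancellation of first-order bias is that of augmented inverse probability weighting (Robins et al., 1994).
- The coin of Section 4.1 is a simple approximate Bernoulli factory (Keane & O'Brien, 1994).
- Rejection sampling is used to convert between statistical models by Brennan et al. (2018).
- Amplifying a Gaussian mean by post-selection comes from quantum optics (Fiurášek & Cerf, 2012).
- Our impossibility proof correlates the output with hidden perturbations, as tracing attacks do (Dwork et al., 2015).

## 2. Emulating a Trial: Problem Setup

### 2.1. Potential Outcomes and Treatment Assignment

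Fix $L\ge1$. The Hölder ball $H^\alpha$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $j=\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $j$ are $(\alpha-j)$-Hölder with constant $L$.

Fix $\alpha_0,\alpha_1,\alpha_p>0$, $\kappa\in(0,1/2)$ and $\Gamma\ge1$. The parameter $\theta=(q,p,f_0,f_1)$ ranges over the set $\Theta$ in which $q$ is a density and
$$\Gamma^{-1}\le q\le\Gamma,\qquad p\in H^{\alpha_p},\quad \kappa\le p\le1-\kappa,\qquad f_w\in H^{\alpha_w}.$$
An observational record has the law $P_\theta$ given by
$$X\sim q,\qquad W\mid X\sim\mathrm{Bernoulli}(p(X)),\qquad Y\mid X,W\sim\mathcal N(f_W(X),1).$$
Other known noise variances can be reduced to this case by rescaling. A trial record has the law $R_\theta$ obtained by replacing $p$ with $1/2$. The case $\Gamma=1$ means that the features are known to be uniform.

We write $\vee$ and $\wedge$ for maximum and minimum, and set
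$$\alpha=\alpha_0\wedge\alpha_1,\qquad a=2\alpha/d,\qquad b=2\alpha_p/d,\qquad s=a\vee b,\qquad \ell=\log n.$$

### 2.2. Emulators

An *emulator* $\mathsf E$ is a randomized map from $n$ records to $m$ records $(X'_j,W'_j,Y'_j)$. It may discard, alter or invent records. It may depend on the constants that define $\Theta$, but not on $\theta$. The smallest achievable error is
$$\Delta(n,m)=\inf_{\mathsf E}\ \sup_{\theta\in\Theta}\ \mathrm{TV}\big(\mathsf E P_\theta^{n},\,R_\theta^{m}\big).$$
For any loss with values in $[0,1]$, a procedure for the trial can be transferred to the observational study at an additional risk of at most the emulator's error.

The *emulation exponent is $\rho$* if $\Delta(n,\lfloor n^r\rfloor)\to0$ for all $0<r<\rho$ and $\Delta(n,\lfloor n^r\rfloor)\to1$ for all $r>\rho$. It is the log-log slope of trial size against study size.

An emulator is *outcome-blind* if the conditional law of $(X'_1,\dots,X'_m)$ given the data does not depend on the observed outcomes. Such an emulator may still use the outcomes freely to produce the $Y'_j$.

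We address two questions.

- **[Q1]** What is the emulation exponent, and does the severity of selection bias affect it?
- **[Q2]** What must an algorithm do to attain it?

## 3. Fundamental Limits of Trial Emulation

### 3.1. The Optimal Exponent

**Theorem 1.** *In the model of Section 2.1 with $\Gamma>1$, the emulation exponent is*
$$\boxed{\ \rho=\min\big\{1,\ \ a+b,\ \ 2a\vee b,\ \ s+\kappa^2(1-s)\big\}.\ }\tag{1}$$

All proofs are in Section 6.

▷ **Remark 1 (When the slope is preserved).** We have $\rho=1$ exactly when $\alpha\vee\alpha_p\ge d/2$. As in Alaa & van der Schaar (2018), the rougher response surface is the one that counts. The threshold involves the maximum of $\alpha$ and $\alpha_p$, whereas the threshold for average effects involves their sum. A study can thus be smooth enough for root-$n$ estimation of the average effect and still be polynomially less informative than a trial of the same size.

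▷ **Remark 2 (Selection bias in the exponent).** If $s<1$ and $\alpha_p<2\alpha$, the last term of (1) is the smallest for all sufficiently small $\kappa$. If $\alpha=\alpha_p$ and $d/10\le\alpha<d/2$, it is the smallest for every $\kappa$. In these regimes the slope increases strictly with overlap. This answers **[Q1]**.

▷ **Remark 3 (Scope).** The obstruction is an event that has probability near one in a real trial and near zero in an emulated one. The event depends on $\theta$, including $p$. It rules out a substitute for the trial that is valid for all decision problems. A particular target may be easier, so the theorem does not contradict the minimax rate for the squared CATE error.

### 3.2. Varying the Assumptions

**Theorem 2.**

*(i) If $\Gamma>1$ and only outcome-blind emulators are allowed, the emulation exponent is $1\wedge s$.*

*(ii) Let $\Gamma=1$ and $s<1$, and let $\rho_{\rm unif}$ be the supremum of the $r$ for which $\Delta(n,\lfloor n^r\rfloor)\to0$. For every integer $1\le N<1/\kappa$,*
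$$\rho\ \le\ \rho_{\rm unif}\ \le\ s_N+N^2\kappa^2(1-s_N)\ <\ 1,\qquad s_N=\frac{s(N+1)}{N+s},$$
*where $\rho$ is given by (1).*

*(iii) Let $\Gamma>1$, and replace the Gaussian outcomes by outcomes in $\{-1,1\}$ with means $f_w\in H^{\alpha_w}$, $|f_w|\le1/2$. Then the emulation exponent is $1\wedge s$.*

Rubin (2008) recommends constructing the study sample without access to outcomes. Part (i) gives the price of this rule for emulation. The price is polynomial exactly when $s<1$ and $\alpha_p<2\alpha$.

In the same regime, part (ii) gives $\rho_{\rm unif}>s$ for every $\kappa$. Taking $N\approx\kappa^{-1/2}$ shows that $\rho_{\rm unif}\to s$ as $\kappa\to0$. The dependence on overlap therefore survives when the feature density is known. Part (iii) shows that the outcome distribution does matter.

## 4. Trial Emulation by Outcome-Dependent Selection

### 4.1. Local Ingredients

Fix $\kappa_0\in(0,\kappa)$, and put $\tau=1/\ell$, $M=\lceil\ell^3\rceil$ and $J=\lceil\ell^2\rceil$. Partition $[0,1]^d$ into $K\asymp n/\ell^8$ congruent cubes.

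The first $n'=\lfloor n/\ell^6\rfloor$ records are *candidates*. Each candidate receives $J+1$ batches of $M$ non-candidate records from its own cube. No record is used twice.

For a candidate $(x,W,Y)$, draw a new treatment label $w$ with a fair coin. Then compute two objects by least-squares polynomial regression of degree $\lceil\alpha_0\vee\alpha_1\vee\alpha_p\rceil-1$.

**Three pilot values.** Use the arm-$w$ records of the first batch to estimate $f_w(x)$. Given the features and treatments of that batch, the estimate is Gaussian, with some mean $\bar f$ and a known variance $\sigma^2$. Add a centered Gaussian vector with covariance $\tau^2I_3-\sigma^2\mathbf 1\mathbf 1^\top$ to three copies of the estimate. This produces conditionally independent values
$$F_0,F_1,F_2\sim\mathcal N(\bar f,\tau^2).$$

**A flag.** Use each of the other batches to estimate $\mathbb P(W=w\mid X=x)$. Clip the estimates to $[\kappa_0,1]$ and call them $\hat\pi_1,\dots,\hat\pi_J$. Toss a coin with success probability
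$$\kappa_0\sum_{j=0}^{J}\prod_{i=1}^{j}(1-\hat\pi_i)\ \le 1 .$$
Set $B=1$ if the coin succeeds and $W=w$. Otherwise set $B=0$.

A batch is *ill-conditioned* if its Gram matrix has an eigenvalue below the fixed threshold given in Section 6.3. If the first batch is ill-conditioned, discard the candidate. If another batch is, set its $\hat\pi_i$ to $1$.

### 4.2. Amplifying the Residual

About a fraction $\kappa_0$ of the candidates are flagged, whatever the value of $x$. These carry a real outcome for arm $w$. The others need an imputed outcome, whose mean falls short by $\delta=f_w(x)-\bar f$. To compensate, the flagged outcomes should have mean $\bar f+\delta/\kappa_0$.

Multiplying the residual by $1/\kappa_0$ would give this mean, but it would also inflate the variance. We instead select large residuals and then shrink them. For a threshold $t\ge0$, define
$$A^2=\frac{1+\tau^2}{\kappa_0^2(1-\tau^2)},\qquad \Omega(D)=\frac1A\exp\Big(\frac{(1-A^{-2})D^2}{2(1+\tau^2)}\Big),\qquad \eta=\kappa_0\exp\Big(-\frac{(A^2-1)(t+1)^2}{2(1-\tau^2)}\Big).$$
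To *impute* means to propose $y=F_1+\mathcal N(0,1-\tau^2)$. Each of the following rules proposes either an outcome $y$ or nothing.

- **Amplifier.** If $B=0$, impute with probability $\eta$. If $B=1$, put $D=Y-F_2$ and propose $y=F_1+D/(\kappa_0A^2)$ with probability $1\wedge\eta\,\Omega(D)$.
- **Fallback.** If $a\ge b$, impute with probability $\eta$. If $a<b$, propose $y=Y$ with probability $B\eta/\kappa_0$.

For each candidate, choose one of the two rules with a fair coin. Accept an amplifier proposal if $|y-F_0|<t$, and a fallback proposal if $|y-F_0|\ge t$. Return the first $m$ accepted triples $(x,w,y)$. If there are too few, or if a cube runs out of records, return a fixed dataset.

**Theorem 3.** *Let $\Gamma\ge1$ and $m=\lfloor n^r\rfloor$. The error of this emulator tends to zero uniformly over $\Theta$ in each of the following cases.*

*(i) $t=0$ and $r<1\wedge s$. In this case the emulator is outcome-blind.*

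*(ii) $s<1$, $t=\kappa_0\sqrt{2(1-s)\ell}$ and $r<\min\{2a,\ a+b,\ s+\kappa_0^2(1-s)\}$.*

Together with Theorem 2(i), this answers **[Q2]**. It also explains the term $\kappa^2$. An emulated residual of size $t$ is made from an observed residual of size about $t/\kappa$. Their frequencies, $e^{-t^2/2}$ and $e^{-t^2/(2\kappa^2)}$, are different powers of $n$.

## 5. Examples and Conclusions

Table 1 evaluates the formulas for Lipschitz response surfaces and a Lipschitz propensity score.

| $d$ | Outcome-blind exponent | Optimal exponent | $\kappa=0.1$ | $\kappa=0.4$ |
|---|---|---|---|---|
| 2 | $1$ | $1$ | 1 | 1 |
| 3 | $2/3$ | $(2+\kappa^2)/3$ | 0.670 | 0.720 |
| 4 | $1/2$ | $(1+\kappa^2)/2$ | 0.505 | 0.580 |
| 10 | $1/5$ | $(1+4\kappa^2)/5$ | 0.208 | 0.328 |
| 20 | $1/10$ | $\min\{1+9\kappa^2,\,2\}/10$ | 0.109 | 0.200 |

*Table 1. Emulation exponents for $\alpha=\alpha_p=1$, Gaussian outcomes and $\Gamma>1$.*

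If both response surfaces, or the propensity score, have smoothness at least $d/2$, selection bias can be removed once, before the analysis is chosen, at no polynomial cost. Otherwise every such preprocessing step loses a power of $n$ in the worst case. Retaining the full sample size then requires a correction designed for the target of interest.

Our results identify exponents for known smoothness and noise variance. They leave open adaptation, variable selection and the behavior at $r=\rho$.

## 6. Supplementary Material

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $\theta$ or on the emulator being tested.

### 6.1. Proof of Theorem 1

Achievability follows from Theorem 3. If $s\ge1$, then $\rho=1$ and case (i) applies. If $s<1$, then
$$\rho=s\vee\min\{2a,\ a+b,\ s+\kappa^2(1-s)\},$$
so each $r<\rho$ is covered by one of the two cases once $\kappa_0$ is close to $\kappa$. It remains to prove impossibility.

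**The prior.** By symmetry between the arms, assume $\alpha=\alpha_1$. Let $m=\lfloor n^r\rfloor$, fix $k>1\vee r$, and partition $[0,1]^d$ into $K\asymp n^k$ congruent cubes.

Take smooth functions $\psi,\Psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Choose them so that $\psi=1$ on $[1/3,2/3]^d$ and $\Psi=1$ on the support of $\psi$. Rescale both to every cube, keeping the same names. The image of $[1/3,2/3]^d$ is the cube's *core*.

For a small constant $c_0>0$, put
$$u=c_0K^{-a/2},\qquad v=c_0K^{-b/2},\qquad p_0=\kappa+v,\qquad\gamma=\sqrt\Gamma .$$
Give each cube independent uniform labels $\omega\in\{-1,0,1\}$, $\lambda\in\{-1,1\}$ and $\xi\in\{0,1,2\}$. On that cube set
$$f_0=0,\qquad f_1=u\omega\psi,\qquad p=p_0+v\lambda\Psi,\qquad \tilde q=\gamma^{\xi}.$$
Let $q=\tilde q/\int\tilde q$. All these parameters belong to $\Theta$.

Generate a Poisson process of features with intensity $2n\tilde q$, and attach treatments and outcomes according to $\theta$. With probability tending to one, it contains at least $n$ records. In that case a random selection of $n$ of them has law $P_\theta^n$, and we give this selection to the emulator. Otherwise we use a fixed output.

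The Poisson likelihood factorizes over cubes, and over the three labels within each cube. Hence all labels are independent given the Poisson data and the output. Their conditional law does not depend on the output.

**What a cube reveals.** Let $Z$ be the number of Poisson records in a cube. Summing over these records, define
$$S=\sum\psi(X_i)W_iY_i,\qquad V=\sum\psi(X_i)^2W_i,\qquad I=p_0+\sum\Psi(X_i)(W_i-p_0).$$
Because $\Psi=1$ wherever $\psi>0$, a cube with $Z=1$ satisfies
$$0\le V\le I,\qquad\text{and}\qquad S\ne0\ \Rightarrow\ I=1.\tag{2}$$

Define four functions of the cube's labels:
$$e_1=\frac{3\omega}{2u},\qquad e_2=\frac{9\omega^2-6}{u^2},\qquad \iota=p_0+\frac{p_0(1-p_0)\lambda}{v},\qquad \zeta=\begin{cases}\gamma^2&\xi=0,\\-2\gamma&\xi=1,\\1&\xi=2.\end{cases}$$

Choose a constant $N_0$ with $K(n/K)^{N_0+1}\to0$. Let $\mathcal G$ be the event that every cube has $Z\le N_0$ and every record has $|Y_i|\le\ell$. Then $\mathbb P(\mathcal G)\to1$.

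**Lemma 1.** *On $\mathcal G$, the posterior means of $e_1,e_2,\iota,\zeta$ are respectively*
$$S,\qquad S^2-V,\qquad I,\qquad \frac{(\gamma^Z-\gamma)^2}{1+\gamma^Z+\gamma^{2Z}},$$
*up to errors $O(n^{-c})$ that are uniform over cubes.*

*Proof.* The likelihood of $\omega$ is proportional to $\Phi(u\omega)$, where $\Phi(x)=\exp(xS-x^2V/2)$. Under the prior,
$$\mathbb E[e_1\Phi(u\omega)]=\frac{\Phi(u)-\Phi(-u)}{2u},\qquad \mathbb E[e_2\Phi(u\omega)]=\frac{\Phi(u)-2\Phi(0)+\Phi(-u)}{u^2}.$$
Up to $O(u^2\ell^4)$, these equal $\Phi'(0)=S$ and $\Phi''(0)=S^2-V$. The normalizing constant is $1+O(u^2\ell^2)$.

The likelihood of $\lambda$ is proportional to
$$\prod_i\Big(1+v\lambda\,\frac{\Psi(X_i)(W_i-p_0)}{p_0(1-p_0)}\Big).$$
There are at most $N_0$ factors, so the posterior mean of $\iota$ is $I+O(v)$.

The likelihood of $\xi$ is proportional to $\gamma^{\xi Z}\exp(-2n\gamma^\xi/K)=\gamma^{\xi Z}(1+O(n/K))$. This gives the last formula. ∎

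A treated trial record in a core, with outcome $y$, carries information about $\omega$ and none about $\lambda$. It therefore behaves like a cube with $(S,V,I)=(y,1,p_0)$. This is incompatible with (2), and we now turn the incompatibility into a test.

A *witness* consists of an interval $\mathcal Y\subset[-\ell,\ell]$ and a function $g(y;e_1,e_2,\iota)$ with two properties.

- It is a linear combination of $1,e_1,e_2,\iota,e_1\iota$. The coefficients are continuous in $y$ and bounded by $n^{o(1)}$ on $\mathcal Y$.
- The function $\bar g(y;S,V,I)=g(y;S,S^2-V,I)$ satisfies $\bar g(y;y,1,p_0)\ge1/2$ on $\mathcal Y$.

Let $\|g\|$ be the supremum of $|g|$ over $y\in\mathcal Y$ and over the labels. Put $m_{\mathcal Y}=m\,\mathbb P(\mathcal N(0,1)\in\mathcal Y)$.

Call a cube *exceptional* if $\bar g(y;S,V,I)>0$ for some $y\in\mathcal Y$. When $\Gamma>1$, require in addition that $Z=1$. Let $N_{\rm ex}$ be the number of exceptional cubes that contain an output feature.

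**Lemma 2.** *Suppose that a witness satisfies*
$$m_{\mathcal Y}\ \ge\ n^{\varepsilon}\big(1+\|g\|^2+\mathbb EN_{\rm ex}\big)\tag{3}$$
*for a fixed $\varepsilon>0$. Then $\sup_\theta\mathrm{TV}(\mathsf EP_\theta^n,R_\theta^m)\to1$.*

*Proof.* Given a dataset of $m$ records, let $\mathcal J_0$ be the set of indices $j$ such that $W'_j=1$, $X'_j$ lies in a core, and no earlier record lies in the same cube. Let $\mathcal J=\{j\in\mathcal J_0:Y'_j\in\mathcal Y\}$.

On $\mathcal G$, we have $|\bar g|\le H_0$ for a deterministic $H_0=n^{o(1)}$. If $\Gamma>1$, the last expression in Lemma 1 is at least some $c_\gamma>0$ whenever $Z\ne1$, and we put $H=H_0/c_\gamma$. If $\Gamma=1$, we put $H=0$.

Let $g_j$ and $\zeta_j$ be the values of $g(Y'_j;\cdot)$ and $\zeta$ at the labels of the cube containing $X'_j$. Define
$$U=\sum_{j\in\mathcal J}(g_j-H\zeta_j),\qquad \mathcal A=\big\{|\mathcal J|\le m_{\mathcal Y},\ \ U\ge3^{-d}m_{\mathcal Y}/8\big\}.$$
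All probabilities below include the prior.

*A real trial satisfies $\mathcal A$.* The number of records that fall in a previously visited cube is $O_P(m^2/K)$. Hence $|\mathcal J_0|=(3^{-d}/2+o_P(1))m$.

Given the labels $\xi$, a record falls in a cube with probability proportional to $\gamma^\xi$. Since $\mathbb E[\gamma^\xi\zeta]=0$, the mean of $\zeta$ under these cube probabilities is $O_P(K^{-1/2})$. Therefore
$$\sum_{j\in\mathcal J_0}\zeta_j=O_P\big(\sqrt m+m/\sqrt K+m^2/K\big)=O_P(mn^{-c}).$$

Condition on all labels $\xi$ and all pairs $(X'_j,W'_j)$. The outcomes indexed by $\mathcal J_0$ are then independent and identically distributed. Each belongs to $\mathcal Y$ with probability $(1+o(1))m_{\mathcal Y}/m$, because $u\ell\to0$. It follows that
$$|\mathcal J|=(3^{-d}/2+o_P(1))\,m_{\mathcal Y},\qquad H\sum_{j\in\mathcal J}\zeta_j=H\cdot O_P\big(m_{\mathcal Y}n^{-c}+\sqrt{m_{\mathcal Y}}\big)=o_P(m_{\mathcal Y}).$$

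Now condition also on the outcomes indexed by $\mathcal J_0$. The $g_j$ are independent. In the cube of record $j$, the label $\lambda$ is still uniform, and the likelihood of $\omega$ is $\Phi(u\omega)$ with $S=Y'_j$ and $V=1$. By the computation in Lemma 1, the conditional mean of $g_j$ is $\bar g(Y'_j;Y'_j,1,p_0)+o(1)\ge1/2-o(1)$.

The conditional variance of $\sum_{\mathcal J}g_j$ is at most $|\mathcal J|\,\|g\|^2=o_P(m_{\mathcal Y}^2)$. Thus $U\ge(3^{-d}/4-o_P(1))m_{\mathcal Y}$, and $\mathbb P(\mathcal A)\to1$.

*An emulated trial violates $\mathcal A$.* Condition on the Poisson data and the output. We may assume that $\mathcal G$ holds and that $|\mathcal J|\le m_{\mathcal Y}$. The summands of $U$ involve distinct cubes, so they are independent.

By Lemma 1 and the posterior independence of $\omega$ and $\lambda$, the mean of $g_j$ is $\bar g(Y'_j;S,V,I)+o(1)$. By the choice of $H$, the mean of $g_j-H\zeta_j$ is at most $o(1)$ unless the cube is exceptional. In an exceptional cube it is at most $H_0+o(1)$.

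So the conditional mean of $U$ is at most $o(m_{\mathcal Y})+H_0N_{\rm ex}$, which is $o_P(m_{\mathcal Y})$ by (3). The conditional variance is at most $m_{\mathcal Y}(\|g\|+CH)^2=o(m_{\mathcal Y}^2)$. Chebyshev's inequality gives $\mathbb P(\mathcal A)\to0$.

The prior average of the total variation distance is at least the difference of the two probabilities of $\mathcal A$, less the probability of having fewer than $n$ Poisson records. It therefore tends to one. ∎

**Four witnesses.** There is one witness for each term of (1).

*(a) The term $1$.* Let $r>1$ and $k>r$. Take $g=1$ and $\mathcal Y=[1,2]$. Every exceptional cube contains a record, so $\mathbb EN_{\rm ex}\le Cn$ and (3) holds.

The other terms matter only when $\rho<1$. Since records can be discarded, we may then assume $\rho<r<1$. We take $k>1$ sufficiently close to $1$.

*(b) The term $a+b$.* Take $g=e_1(1-\iota)$ and $\mathcal Y=[1,2]$. Then $\bar g=S(1-I)$. At $(y,1,p_0)$ this equals $y(1-p_0)\ge1/2$. By (2), no cube is exceptional. Since $\|g\|^2\le Cn^{k(a+b)}$, condition (3) holds if $r>a+b$.

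*(c) The term $2a\vee b$.* Take $g=-e_2+2ye_1-y^2-\iota$ and $\mathcal Y=[1,2]$. Then
$$\bar g=V-I-(S-y)^2.$$
At $(y,1,p_0)$ this equals $1-p_0\ge1/2$. By (2), no cube is exceptional. Since $\|g\|^2\le Cn^{k(2a\vee b)}$, condition (3) holds if $r>2a\vee b$.

*(d) The term $s+\kappa^2(1-s)$.* Here $s<1$. Put $z=\sqrt{2(1-s)\ell}$, and take
$$g=e_1-z\iota,\qquad \mathcal Y=[p_0z+1,\ p_0z+2].$$
Then $\bar g=S-zI$, which is at least $1$ at $(y,1,p_0)$. By (2), the single record of an exceptional cube has $Y>z$. Gaussian tail estimates give
$$\mathbb EN_{\rm ex}\le n^{s+o(1)},\qquad m_{\mathcal Y}=n^{r-\kappa^2(1-s)+o(1)},\qquad \|g\|^2\le n^{ks+o(1)}.$$
Condition (3) holds if $r>s+\kappa^2(1-s)$.

Hence $\Delta(n,\lfloor n^r\rfloor)\to1$ for every $r>\rho$. ∎

### 6.2. Proof of Theorem 2

**(i)** Achievability is Theorem 3(i), and witness (a) excludes $r>1$. It remains to exclude $s<r<1$.

Use witness (d) with $z=\sqrt{2\varepsilon'\ell}$, where $\varepsilon'>0$ is small. The output features visit at most $m$ cubes. For an outcome-blind emulator, they are independent of the observed outcomes given $\theta$ and the observed features and treatments. Therefore
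$$\mathbb EN_{\rm ex}\le m\,\mathbb P(\mathcal N(0,1)>z-u)=n^{r-\varepsilon'+o(1)},\qquad m_{\mathcal Y}=n^{r-\kappa^2\varepsilon'+o(1)}.$$
Choose $\varepsilon'$ and $k>1$ so that $r-\kappa^2\varepsilon'>ks$. Then (3) holds.

**(ii)** Theorem 3 allows $\Gamma=1$, which gives $\rho\le\rho_{\rm unif}$. The stated upper bound is less than $1$ because $s_N<1$ and $N\kappa<1$. To prove it, let $r<1$ exceed it.

Take $k=(N+1)/(N+s)>1$, so that $ks=N+1-Nk=s_N$. Put $z=\sqrt{2(1-s_N)\ell}$ and
$$g=e_1-z\big(\iota+(N-1)p_0\big),\qquad \mathcal Y=[Np_0z+1,\ Np_0z+2].$$
At $(y,1,p_0)$ we have $\bar g=y-Np_0z\ge1$.

If a cube has $Z\le N$ and all its outcomes are at most $z$, then
$$S\le z\sum\Psi(X_i)W_i\le z\big(I+(N-1)p_0\big),$$
so the cube is not exceptional. Consequently
$$\mathbb EN_{\rm ex}\le CK(n/K)^{N+1}+n^{s_N+o(1)}=n^{s_N+o(1)}.$$
Also $\|g\|^2\le n^{s_N+o(1)}$ and $m_{\mathcal Y}=n^{r-N^2\kappa^2(1-s_N)+o(1)}$. Lemma 2 applies.

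**(iii)** With binary outcomes, $\Phi(x)=\prod_i(1+x\psi(X_i)W_iY_i)$, and still $\Phi'(0)=S$. The formulas of Lemma 1 for $e_1$, $\iota$ and $\zeta$ are unchanged. So is the proof of Lemma 2 for witnesses that do not involve $e_2$, with $\mathcal Y=\{1\}$ and $m_{\mathcal Y}=m/2$.

The witness $g=1$ excludes $r>1$. For $s<r<1$, take $g=e_1-\iota$. Then $\bar g=S-I$ equals $1-p_0$ at $(1,1,p_0)$. When $Z=1$ we have $S\le1$, so (2) shows that no cube is exceptional. Since $\|g\|^2\le Cn^{ks}$, condition (3) holds for $k$ close to $1$.

For achievability, use only the fallback rule with $t=0$. Impute a sign whose mean is the local polynomial estimate clipped to $[-1,1]$. By the weight bounds of Section 6.3 and Hoeffding's inequality, clipping occurs with probability at most $e^{-cM}$. The imputed mean therefore has bias $n^{-a/2+o(1)}$. Since $|f_w|\le1/2$, the imputed law has chi-square divergence at most $n^{-a+o(1)}$ from the true one. The analysis of the flag and Step 5 below apply unchanged, and give every $r<1\wedge s$. ∎

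### 6.3. Proof of Theorem 3

In this section $K\asymp n/\ell^8$, and
$$u=K^{-a/2}=n^{-a/2+o(1)},\qquad v=K^{-b/2}=n^{-b/2+o(1)}.$$
Let $\phi$ denote the standard normal density.

**Step 1: the candidates are processed independently.** A cube has probability $Q\asymp1/K$, so $n'Q\asymp\ell^2$. By Chernoff's bound, outside an event of probability $CKe^{-c\ell^2}$, every cube has at most $2n'Q$ candidates and at least $nQ/4$ other records. Since $n'(J+1)M=o(n)$, no cube then runs out.

Extend the list of non-candidate records in each cube to an infinite independent sequence from $P_\theta$ conditioned on that cube. This changes the output with probability $o(1)$. After the extension, the candidates together with their batches are independent and identically distributed. It suffices to study one of them.

**Step 2: the local fits.** Fix $(x,w)$, and write $f=f_w(x)$ and $\pi=\mathbb P(W=w\mid X=x)$. Rescale the cube to $[0,1]^d$. Let $\mathbf x$ and $\mathbf x_i$ be the vectors of monomials at $x$ and at the batch points. The outcome fit has Gram matrix and weights
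$$\hat\Sigma=\frac1M\sum_i\mathbf 1\{W_i=w\}\,\mathbf x_i\mathbf x_i^\top,\qquad h_i=\frac1M\mathbf 1\{W_i=w\}\,\mathbf x^\top\hat\Sigma^{-1}\mathbf x_i .$$
The propensity fits use the same formulas without the indicators.

The rescaled feature density is at least $\Gamma^{-2}$, and each arm has probability at least $\kappa$. Hence the eigenvalues of $\mathbb E\hat\Sigma$ are at least a known constant $c_*>0$. Call a batch ill-conditioned if $\hat\Sigma$ has an eigenvalue below $c_*/2$. By Hoeffding's inequality, this has probability at most $e^{-cM}$.

For any other batch, $|h_i|\le C/M$ and the weights reproduce polynomials of the fitted degree. Taylor's theorem gives
$$|\delta|=|f-\bar f|\le Cu,\qquad \sigma^2=\sum_ih_i^2\le C/M\le\tau^2/3 .$$
In particular, the covariance matrix used to construct $F_0,F_1,F_2$ is positive semidefinite.

Likewise, given well-conditioned features, an unclipped propensity estimate is bounded and has mean $\pi+O(v)$. Since $\pi\in[\kappa,1-\kappa]$ and $\kappa_0<\kappa$, clipping occurs with probability at most $e^{-cM}$. Thus the $\hat\pi_i$ are independent with a common mean $\bar\pi=\pi+O(v)$, and
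$$\mathbb P(B=1\mid x,w)=\pi\kappa_0\,\frac{1-(1-\bar\pi)^{J+1}}{\bar\pi}=\kappa_0(1+\epsilon),\qquad|\epsilon|\le Cv.\tag{4}$$

Now condition on the features and treatments of a well-conditioned first batch. Then $B,F_0,F_1,F_2$ are independent. On $\{B=1\}$, the outcome $Y$ has law $\mathcal N(f,1)$ and is independent of the three pilot values.

**Step 3: the amplifier.** For the moment, use the weight $\eta\,\Omega(D)$ without capping it at one. On $\{B=1\}$ we have $D\sim\mathcal N(\delta,1+\tau^2)$. Completing the square gives an identity between measures:
$$\Omega(D)\cdot\mathcal N(\delta,1+\tau^2)=\Lambda\cdot\mathcal N\big(A^2\delta,\ A^2(1+\tau^2)\big),\qquad \Lambda=\exp\Big(\frac{(A^2-1)\delta^2}{2(1+\tau^2)}\Big).$$
Under the normal law on the right, $F_1+D/(\kappa_0A^2)$ has law $\mathcal N(\bar f+\delta/\kappa_0,\,1)$.

Write $z=y-f$. The amplifier's proposals have density $\eta\,G_{\rm amp}(y)$, where
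$$G_{\rm amp}(y)=\big(1-\kappa_0(1+\epsilon)\big)\,\phi(z+\delta)+\kappa_0(1+\epsilon)\,\Lambda\,\phi\big(z-(\kappa_0^{-1}-1)\delta\big).$$
For every real $h$,
$$\int\Big(\frac{\phi(z-h)}{\phi(z)}-1-hz\Big)^2\phi(z)\,dz=e^{h^2}-1-h^2 .$$
Also $\Lambda=1+O(\delta^2)$. Hence $G_{\rm amp}(y)/\phi(z)=1+\epsilon\delta z+O(\delta^2)$ in $L^2(\phi)$, and
$$\int\Big(\frac{G_{\rm amp}(y)}{\phi(z)}-1\Big)^2\phi(z)\,dz\le C(u^2v^2+u^4).\tag{5}$$

We next account for the cap. If an amplifier proposal is accepted and $|F_1-F_0|\le1$, then $|D|\le\kappa_0A^2(t+1)$. By the definition of $\eta$, this implies $\eta\,\Omega(D)\le1$. Since $D$ is independent of $(F_0,F_1)$, the cap removes accepted mass at most
$$\eta\Lambda\,\mathbb P(|F_1-F_0|>1)\le\eta e^{-c\ell^2}.\tag{6}$$

**Step 4: the fallback.** Its proposals have density $\eta\,G_{\rm fb}(y)$. Here $G_{\rm fb}(y)=\phi(z+\delta)$ if $a\ge b$, and $G_{\rm fb}(y)=(1+\epsilon)\phi(z)$ if $a<b$, by (4). In both cases
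$$|G_{\rm fb}(y)/\phi(z)-1|\le C(u\wedge v)e^{2|z|}.$$
Except with probability $e^{-c\ell^2}$, we have $|F_0-f|\le1$. Then $|y-F_0|\ge t$ implies $|z|\ge t-1$. Therefore
$$\mathbb E\int_{|y-F_0|\ge t}\Big(\frac{G_{\rm fb}(y)}{\phi(z)}-1\Big)^2\phi(z)\,dz\le C(u\wedge v)^2\big(e^{-t^2/2+5t}+e^{-c\ell^2}\big).\tag{7}$$

**Step 5: the emulated trial.** Define
$$G(y\mid x,w)=\mathbb E\big[\mathbf 1\{|y-F_0|<t\}\,G_{\rm amp}(y)+\mathbf 1\{|y-F_0|\ge t\}\,G_{\rm fb}(y)\big].$$
The expectation is over $F_0$ and the design of the first batch, given that this batch is well-conditioned. Let $\nu$ be the finite measure with density $\frac12q(x)G(y\mid x,w)$. By (6) and Step 2, the sub-probability law of an accepted triple differs from $(\eta/2)\nu$ by a measure of total mass at most $C\eta e^{-c\ell^2}$.

Put $\chi=\int(d\nu/dR_\theta-1)^2\,dR_\theta$. Jensen's inequality, (5) and (7) give the following bounds.

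- In case (i), the amplifier contributes nothing. So $\chi\le n^{-s+o(1)}$, and $\eta\asymp1$.
- In case (ii), $t^2/2=\kappa_0^2(1-s)\ell$ and $A^2\to\kappa_0^{-2}$. So
$$\chi\le n^{o(1)}\big(n^{-2a}+n^{-a-b}+n^{-s-\kappa_0^2(1-s)}\big),\qquad n'\eta=n^{s+\kappa_0^2(1-s)+o(1)}.$$

Under the stated conditions on $r$, both $m\chi\to0$ and $m/(n'\eta)\to0$.

The mass of $\nu$ is $1+O(\sqrt\chi)$. Each candidate is therefore accepted with probability $(1+o(1))\eta/2$, and at least $m$ candidates are accepted with probability tending to one. On that event, the first $m$ accepted triples are independent and identically distributed. Their common law is within $Ce^{-c\ell^2}$ in total variation of the normalization $\bar\nu$ of $\nu$.

Finally, $\mathrm{KL}(\bar\nu\,\|\,R_\theta)\le\chi^2(\bar\nu\,\|\,R_\theta)\le C\chi$. By Pinsker's inequality,
$$\mathrm{TV}(\mathsf EP_\theta^n,R_\theta^m)\le C\sqrt{m\chi}+Cme^{-c\ell^2}+o(1)\longrightarrow0,$$
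uniformly over $\Theta$.

When $t=0$, every fallback proposal is accepted and no amplifier proposal is. Whether a fallback proposal is made depends only on features, treatments and external randomness. The emulator is then outcome-blind. ∎
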